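# An Exact Error Plateau in Private Neural Tangent Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained model can expose its training inputs, and differential privacy (DP) limits this exposure at a cost in accuracy. Gu, Liang, Sha, Shi and Song gave a private algorithm for regression with the quadratic Neural Tangent Kernel (NTK), where neighboring datasets differ by moving one input a distance at most $\beta$. We determine, up to universal constants, the smallest error with which any private mechanism can release this predictor on $n$ randomly labeled random points of the unit sphere in $\mathbb R^d$, for $d\log^3d\le n\le d^2/\log^3d$.

Once $n$ is well above $d^{3/2}$, the optimal error has a plateau: over a polynomially long range of $\beta$, stronger privacy has no further cost. We also find the exact height of the plateau. For fixed $\epsilon\le1$ and fixed ridge parameter $\lambda$, it is
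$$\frac{2+o(1)}{(1+\lambda)^2d^2}\sqrt{1-\frac2\pi\tanh^2\frac\epsilon2},$$
which does not depend on $n$, $\beta$ or $\delta$. The proof reduces every centrally private mechanism to a private channel for one Gaussian scalar.

## 1 Introduction

Learning systems are often trained on embeddings of faces, text or user histories, and the released model can reveal these inputs [BCH22]. Differential privacy [DR14] controls the leakage. The NTK [JGH18] is a convenient setting for measuring its price, because it replaces the training of a wide network by kernel ridge regression.

Gu, Liang, Sha, Shi and Song [GLS+24] studied the quadratic NTK with public labels, protecting each input against moves of length at most $\beta$. Their algorithm privatizes the kernel matrix and the inputs separately. They bound the difference between the private and non-private predictions by a quantity that grows at least linearly in $\beta$. They give no lower bound, so neither the size nor the shape of the best possible trade-off follows from their work.

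**Our contributions.** We determine both for random data, on which the kernel matrix is well separated from singularity, as [GLS+24] requires.

**Theorem 1.1** (Main result, informal version of Theorem 4.8). *Fix $\lambda\ge0$ and let $\ell=\log(1/\delta)$. For $d^{3/2}\sqrt\ell\ll n\ll d^2$, the optimal root-mean-square difference between private and non-private predictions has the following order.*

| Range of $\beta/\epsilon$ | Optimal error |
|---|---|
| below $d^{-1/2}$ | $\beta/(\epsilon d^{3/2})$ |
| from $d^{-1/2}$ to $n/(d^2\sqrt\ell)$ | $1/d^2$ |
| from $n/(d^2\sqrt\ell)$ to $\sqrt n/(d\sqrt\ell)$ | $\beta\sqrt\ell/(\epsilon n)$ |
| above $\sqrt n/(d\sqrt\ell)$ | $1/(d\sqrt n)$, the size of the predictor |

*Inside the second range, for fixed $\epsilon\le1$, the leading constant is the one in the abstract.*

The lower bounds apply to all mechanisms. The upper bounds come from polynomial-time algorithms that are private on every dataset. On this data they improve the guarantee of [GLS+24] by a factor of order at least $n^4$ for fixed $\lambda$, and no further improvement in order is possible.

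**Roadmap.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the results. Section 5 explains the ideas and gives the algorithms. Section 6 discusses consequences and limitations, and Section 7 concludes. The appendix contains the full proofs.

## 2 Related Work

**Privacy Under Small Perturbations.** The neighbor relation of [GLS+24] comes from [GSY23], and their kernel matrix is privatized by the Gaussian sampling mechanism of [AKT+23]. The relation is close to metric privacy [CABP13], for which packing lower bounds are known in the pure case [BSV24]. Margaryan and Gupta [MG26] study the same relation under the name Ball-DP. They calibrate output perturbation to a sensitivity bound that is linear in the radius. We show that the optimal error need not be linear in the radius.

**Differential Privacy in Kernel Regression.** Private kernel methods under arbitrary replacement of a record appear in [CMS11, HRW13, LPA25]. In high dimension, [DTZ24] computes the limiting error of specific private regression algorithms, and [BM24] analyzes private gradient descent with random features. The closest lower bound we know is by Kasiviswanathan and Rudelson [KR15], who bound the noise needed to release kernel ridge coefficients under attribute privacy. We know of no earlier matching bounds or exact constants for the problem of [GLS+24].

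**Techniques.** One of our two lower bounds is a tracing argument in the spirit of [BUV14, DSS+15]. It borrows from Steinke and Ullman [SU16] the use of group privacy to gain a factor $\sqrt{\log(1/\delta)}$. Algorithm 1 controls sensitivity through norms of already released iterates, as the noisy power method does [HP14]. The steepness of models that fit random labels is the theme of [BLN21].

We use two specialized results without proof: a concentration bound for the quadratic kernel matrix [BMMP23], and the optimal locally private channel for a Gaussian mean [KS24]. The main new step is the exact reduction to a scalar channel.

## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathbb E[W;\mathcal H]$ for $\mathbb E[W1_{\mathcal H}]$. Symmetric $d\times d$ matrices carry the Frobenius inner product. For such a matrix $A$, let
$$\bar A=A-\tfrac{\operatorname{tr}A}{d}I,\qquad \|A\|_{\mathsf t}^2=\|A\|_F^2+\tfrac12(\operatorname{tr}A)^2.$$
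The letters $G,G_0,G_1,\dots$ denote independent standard Gaussian elements of this space. We use five abbreviations:
$$\kappa=\frac{\sqrt n}{d},\quad \theta=\frac1{1+\lambda},\quad \ell=\log\frac1\delta,\quad \tau=\frac{\beta\sqrt\ell}{\epsilon},\quad \mu=\min\Big\{1,\frac{\beta\sqrt d}{\epsilon}\Big\}.$$

The constants $c,C$ are universal, and $o(1)$ refers to $d\to\infty$, uniformly over the allowed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $d^{-50}\operatorname{polylog}d$, which is below $d^{-40}$ for large $d$.

### 3.2 Differential Privacy

A dataset $(X,Y)$ consists of inputs $x_1,\dots,x_n$ in the unit ball and labels $Y=(y_i)\in\{\pm1\}^n$.

**Definition 3.1** (DP for $\beta$-close neighbors, [GLS+24]). Two datasets are neighbors if they agree except that one input is moved by at most $\beta$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all neighbors and all events $S$.

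**Lemma 3.2** (Standard facts, [DR14]). *DP is preserved by post-processing, and its parameters add under adaptive composition. In addition:*

- *For $\ell_1$-sensitivity $s$, Laplace noise of scale $s/\epsilon$ gives $(\epsilon,0)$-DP.*
- *For $\ell_2$-sensitivity $s$ and $\epsilon<1$, Gaussian noise of standard deviation $s\sqrt{2\log(2/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP.*
- *(Group privacy.) If $\mathcal D,\mathcal D'$ are $k$ neighbor steps apart, then $\Pr[\mathcal M(\mathcal D)\in S]\le e^{k\epsilon}(\Pr[\mathcal M(\mathcal D')\in S]+k\delta)$.*

### 3.3 NTK Regression

With standard Gaussian weights, the continuous quadratic NTK is $\mathsf K(x,z)=\langle x,z\rangle^2$. Appendix G transfers our results to the discrete kernel at the width assumed in [GLS+24].

**Definition 3.3** (NTK regression, [GLS+24]). With $K_{ij}=\mathsf K(x_i,x_j)$, the non-private predictor is
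$$f^*(x)=\tfrac1n\mathsf K(x,X)^\top(K+\lambda I)^{-1}Y.$$

**Data.** To measure utility, we draw the $x_i$ uniformly from the unit sphere and the $y_i$ uniformly from $\{\pm1\}$, all independently. In our range of $n$, $K$ is almost surely invertible. The standard deviation of $f^*$ over a uniform test point is w.o.p. $(1+o(1))\nu$ (Lemma B.2), where
$$\nu^2=\frac{2\theta^2}{nd(d+2)}.$$

**Definition 3.4** (Optimal error). For a mechanism $\mathcal M$ that outputs a function $\hat f$, let
$$\operatorname{err}(\mathcal M)^2=\mathbb E\min\{1,\ \|\hat f-f^*\|_{L^2}^2/\nu^2\}.$$
The norm is over a uniform test point, and the expectation is over the data and the mechanism. Let $\mathrm{OPT}$ be the infimum of $\operatorname{err}(\mathcal M)$ over all $(\epsilon,\delta)$-DP mechanisms.

Thus $\mathrm{OPT}$ is a relative error, and $\nu\cdot\mathrm{OPT}$ is the error in the units of [GLS+24]. The cap at $1$ only strengthens the lower bounds.

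## 4 Main Results

We use one set of conditions for the rate and another for the exact constant.

**Condition 4.1.**

- **Condition 1.** $d$ exceeds a universal constant, and $d\log^3d\le n\le d^2/\log^3d$.
- **Condition 2.** $\lambda\ge0$ and $d^{-10}\le\beta\le2$.
- **Condition 3.** $0<\epsilon\le1$ and $e^{-\log^2d}\le\delta\le\epsilon^2/100$.

**Condition 4.2.**

- **Condition 1.** $\epsilon>0$ and $\lambda\ge0$ are fixed, $d\to\infty$, and $0<\delta\to0$.
- **Condition 2.** $\sqrt{2d}\,\beta\to b\in(0,\infty]$.
- **Condition 3.** $\beta\sqrt\ell=o(\kappa^2)$ and $n\le d^2/\log^3d$.

Condition 4.2 forces $n/d^{3/2}\to\infty$. The exact constant comes from a one-dimensional problem.

**Definition 4.3** (Scalar channels). A channel maps a real number $g$ to a random real number $\hat g$. It is $(b,\epsilon,\delta)$-private if the DP inequality holds for all inputs at distance at most $b$. Its *risk* is $\mathbb E(\hat g-g)^2$ for $g\sim\mathcal N(0,1)$. Let $\operatorname{mmse}(b,\epsilon)$ be the infimum of the risk over $(b,\epsilon,0)$-private channels.

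A channel is *admissible* if it has finitely many outputs, its output probabilities are almost everywhere continuous in $g$, and it is $((1+3\gamma)b,\epsilon',0)$-private for some $\gamma>0$ and $\epsilon'<\epsilon$.

### 4.1 Lower Bounds for NTK Regression

**Lemma 4.4** (Plateau lower bound, proved in Appendix C).

- **Part 1.** *Under Condition 4.1, if $\theta\kappa^2\sqrt d\ge1$, then $\mathrm{OPT}\ge c\,\theta\kappa\mu$.*
- **Part 2.** *Under Condition 4.2, $\liminf\mathrm{OPT}^2/(2\theta^2\kappa^2)\ge\operatorname{mmse}(b,\epsilon)$.*

**Lemma 4.5** (Tracing lower bound, proved in Appendix D). *Under Condition 4.1, $\mathrm{OPT}\ge c\min\{1,\tau/\kappa\}$.*

### 4.2 DP and Utility Guarantees for NTK Regression

**Lemma 4.6** (Proved in Appendix E). *Under Condition 4.1, Algorithm 1 is $(\epsilon,\delta)$-DP and has error at most $C(\tau/\kappa+\theta\kappa\mu)$.*

**Lemma 4.7** (Proved in Appendix F). *Assume Condition 4.2 and fix an admissible channel. Then Algorithm 2 is $(\epsilon,\delta)$-DP for large $d$, and $\limsup\operatorname{err}^2/(2\theta^2\kappa^2)$ is at most the risk of the channel.*

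### 4.3 Main Theorem

**Theorem 4.8** (Optimal private NTK regression).

- **Part 1.** *Under Condition 4.1, up to universal constant factors,*
$$\mathrm{OPT}\asymp\min\Big\{1,\ \frac{\beta d\sqrt{\log(1/\delta)}}{\epsilon\sqrt n}+\frac{\sqrt n}{(1+\lambda)d}\min\Big\{1,\frac{\beta\sqrt d}{\epsilon}\Big\}\Big\}.$$
- **Part 2.** *Under Condition 4.2,*
$$(1+\lambda)^2d^2\,\nu\cdot\mathrm{OPT}\longrightarrow2\sqrt{\operatorname{mmse}(b,\epsilon)}.$$
- **Part 3.** *For $\epsilon\le1$, $\operatorname{mmse}(\infty,\epsilon)=1-\frac2\pi\tanh^2(\epsilon/2)$.*

*Proof.* The expression in Part 1 is $\min\{1,\tau/\kappa+\theta\kappa\mu\}$. Lemma 4.6 gives the upper bound. If $\theta\kappa^2\sqrt d\ge1$, Lemmas 4.4 and 4.5 give the lower bound. Otherwise $\theta\kappa\mu\le\tau/\kappa$, and Lemma 4.5 suffices.

Lemma 4.4, Lemma 4.7 and Part 1 of Lemma A.5 give $\mathrm{OPT}^2/(2\theta^2\kappa^2)\to\operatorname{mmse}(b,\epsilon)$. This is Part 2, because $2\theta^2\kappa^2\nu^2=(4+o(1))\theta^4/d^4$. Part 3 is Part 3 of Lemma A.5. ∎

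## 5 Technical Overview

### 5.1 Key Concepts

Up to scaling, $f^*$ is the quadratic form of $V=\sum_ia_ix_ix_i^\top$. The traceless parts of the matrices $x_ix_i^\top$ are nearly orthonormal. Each coefficient is its label minus a small leave-one-out prediction:
$$a_i\approx y_i-\sqrt2\,\theta\kappa\,g_i,\qquad g_i\text{ approximately }\mathcal N(0,1).$$
Moving $x_i$ changes both the direction $x_ix_i^\top$ and the scalar $g_i$. Hiding the directions costs $\tau/\kappa$, and hiding the scalars costs $\theta\kappa\mu$.

### 5.2 Lower Bounds

The scalar $g_i$ is a steep function of $x_i$: it changes by one standard deviation over a distance $1/\sqrt{2d}$. Once $\beta\gg d^{-1/2}$, its whole typical range lies in a single neighborhood, and a larger $\beta$ adds no constraint on it. This causes the plateau.

To prove this, we decompose the law of $x_1$ along the flow of the leave-one-out model. The position on a flow line is nearly standard Gaussian. An adversary who knows the line and the other records can estimate this position by evaluating the released model at one point. Every private mechanism therefore yields a private scalar channel, with a loss of only $1+o(1)$ in radius and error.

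For the term $\tau/\kappa$, we rotate $x_1$ in a random direction and trace that direction in the output.

### 5.3 Upper Bounds

Both algorithms release the coefficients and the directions separately. The first approximately solves the regression equations by a noisy iteration. Let $C_0$ be a large universal constant, and put $R=C_0\sqrt{n/d}$ and $P=(I+\frac\theta d\mathbf 1\mathbf 1^\top)^{-1}$.

**Algorithm 1** (Private refinement).

1. Set $T=\lceil\log_8(1/\mu)\rceil$ and $a^0=PY$. For $0\le t\le T$, set
$$\epsilon_t=2^{t-T-2}\epsilon,\quad\delta_t=2^{t-T-1}\delta,\quad\sigma_t=\frac{2C_0\beta\sqrt{2\log(2/\delta_t)}}{\epsilon_t},\quad\sigma'_t=\frac{2\beta R}{\epsilon_t}.$$
2. For $t=0,\dots,T$:
   - If $\|a^t\|_\infty>C_0$, return $0$.
   - Set $V_t=\sum_ia^t_ix_ix_i^\top+\sigma_tG_t$. If $t=T$, return $\hat f(x)=\frac\theta nx^\top V_Tx$.
   - If $\|V_t\|>R$, return $0$.
   - Set $r^t_i=x_i^\top V_tx_i+\sigma'_t\zeta^t_i$, with independent standard Laplace variables $\zeta^t_i$.
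   - Set $a^{t+1}=a^t+P(Y-(1-\theta)a^t-\theta r^t)$.

The second algorithm sends each $g_i$ through an admissible channel with parameters $\gamma,\epsilon'$. On the plateau with $\epsilon\le1$, randomized response on the sign of $g_i$ approaches the optimal constant as $\epsilon'\uparrow\epsilon$.

**Algorithm 2** (One private scalar per record).

1. Set $\epsilon_0=\frac12\min\{1,\epsilon-\epsilon'\}$ and $\sigma=2\beta\sqrt{2\log(4/\delta)}/\epsilon_0$.
2. Set $V_0=\sum_iy_i(x_ix_i^\top-I/d)+\sigma G_0$. If $\|V_0\|>R$, return $0$.
3. For each $i$, obtain $\hat g_i$ by applying the channel to $\Gamma_i(x_i)$, where
$$\Gamma_i(x)=\operatorname{clip}_{[0,1]}\Big(2-\frac{\sqrt{d/n}\,\|V_0x\|-1}{\gamma}\Big)\cdot\operatorname{clip}_{[-\log d,\log d]}\Big(\frac{x^\top V_0x-y_i}{\sqrt2\kappa}\Big).$$
4. Set $\hat a=Y-\sqrt2\theta\kappa\hat g$ and $\hat V=\sum_i\hat a_i(x_ix_i^\top-I/d)+2\sigma G_1$. Return $\hat f(x)=\frac\theta nx^\top\hat Vx$.

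## 6 Discussion

**How far can the earlier bound be improved?** For unit inputs, the extreme eigenvalues of $K$ satisfy $\eta_{\min}\le1$ and $\eta_{\max}\ge n/d$. The conditions of [GLS+24, Theorem 4.4] then allow $k=O((n\tau)^{-2})$ Gaussian samples. Their bound contains a term of order $(n/\sqrt k)\,d\,\eta_{\max}/(\eta_{\min}+\lambda)^2=\Omega(\theta^2n^3\tau)$. On our data the optimum is $O(\theta\tau/n+\theta^2\beta/(\epsilon d^{3/2}))$. Their guarantee concerns a fixed test point. By rotation invariance, the errors of our algorithms have the same law at every unit test point.

**How useful is a private kernel matrix?** With the channel $\hat g=0$, Algorithm 2 amounts to releasing a noisy signed covariance matrix, and it needs no entry of $K$. This channel has risk $1$. On the plateau with $\epsilon=1$, Theorem 4.8 shows that no use of $K$ can lower the error by more than about $7\%$.

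**What is not covered?** Our utility guarantees are for random data, although privacy holds for all data. The lower bounds concern releasing a model, as the algorithm of [GLS+24] does, and a single prediction may be cheaper. As in that paper, utility means closeness to $f^*$ and not classification accuracy. We leave open pure DP, the regime $n\asymp d^2$, and the ReLU kernel.

## 7 Conclusion

We determined the optimal privacy–utility curve of quadratic NTK regression on random data. Well above $n=d^{3/2}$ the curve has a long flat segment, whose exact height is set by a private estimation problem for one Gaussian variable.

# Appendix

**Roadmap.** Appendix A collects tools, and Appendix B describes the non-private predictor. Appendices C and D prove the lower bounds. Appendices E and F analyze the algorithms, and Appendix G treats finite width. Throughout, $d$ is large. Either set of conditions gives
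$$d^{-1/2}\log^{3/2}d\le\kappa\le\log^{-3/2}d.$$

## A Basic Tools

### A.1 Probability Tools

**Fact A.1.** For $x$ uniform on the unit sphere of $\mathbb R^p$, symmetric $A$ and a unit vector $u$,
$$\mathbb E(x^\top Ax)^2=\frac{2\|A\|_F^2+(\operatorname{tr}A)^2}{p(p+2)},\qquad\Pr[|\langle x,u\rangle|\ge t]\le2e^{-pt^2/2}.$$
Also, $\mathbb E\|G\|_{\mathsf t}^2\le d^2$, and $\|G\|\le C\sqrt d$ w.o.p.

**Lemma A.2** ([BMMP23, Lemma 2.1]). *For independent uniform unit inputs, with probability at least $1-n^{-50}-2e^{-cn}$, we have $\|K-\mathbb EK\|\le C(1/d+\kappa+\kappa^2)$. Here $\mathbb EK=(1-1/d)I+\mathbf 1\mathbf 1^\top/d$.*

**Lemma A.3** ([Ver18, Theorem 4.6.1]). *Let $z_1,\dots,z_N$ be i.i.d., either uniform on the unit sphere or $\mathcal N(0,I/d)$. With probability at least $1-2e^{-d}$, we have $\|\sum_i(z_iz_i^\top-I/d)\|\le C(\sqrt{N/d}+1)$.*

**Lemma A.4** ([Tro12, Theorem 4.1]). *For fixed symmetric $d\times d$ matrices $A_j$ and independent standard Gaussian or Rademacher variables $z_j$,*
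$$\Pr\Big[\Big\|\sum_jz_jA_j\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2}{2\|\sum_jA_j^2\|}\Big).$$

### A.2 Scalar Channels

**Lemma A.5.** *Let $b\in(0,\infty]$, $\epsilon>0$ and $g\sim\mathcal N(0,1)$.*

- **Part 1.** *Admissible channels have risk arbitrarily close to $\operatorname{mmse}(b,\epsilon)$.*
- **Part 2.** *For any sequence of $(b_d,\epsilon,\delta_d)$-private channels from $[-L,L]$ to itself with $b_d\to b$ and $\delta_d\to0$,*
$$\liminf\mathbb E[(\hat g-g)^2;|g|\le L]\ge\operatorname{mmse}(b,\epsilon)-4\,\mathbb E[g^2;|g|>L].$$
- **Part 3.** *For $\epsilon\le1$, $\operatorname{mmse}(\infty,\epsilon)=1-\frac2\pi\tanh^2(\epsilon/2)$.*

*Proof.* Describe a channel with finitely many outputs $j$ by its probabilities $p_j(g)$. For $s\in(0,1)$, define its smoothing by $p_j^s(g)=\mathbb E_\zeta\,p_j((1-s)g+s\zeta)$, with $\zeta\sim\mathcal N(0,1)$. Smoothing makes the probabilities continuous and multiplies the privacy radius by $1/(1-s)$. As $s\to0$, $p_j^s\to p_j$ locally in $L^1$, so the risks converge.

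**Proof of Part 1.** Take a nearly optimal channel. Clip its output to a large interval, round to a fine grid of $N$ points, and smooth. Finally, replace the output by a uniform grid point with small probability $\eta$. Each step raises the risk by an arbitrarily small amount. After the last step, the likelihood ratios are at most
$$\frac{(1-\eta)e^\epsilon+\eta/N}{1-\eta+\eta/N}<e^\epsilon.$$

**Proof of Part 2.** Extend the channels to $\mathbb R$ by clipping their inputs. This preserves privacy, and the inputs outside $[-L,L]$ contribute at most $4\mathbb E[g^2;|g|>L]$ to the risk. Round the outputs to a grid of mesh $\eta$, which changes the square root of the risk by at most $\eta$.

Take a subsequence attaining the limit inferior. Pass to a further subsequence on which each output probability converges weak-$*$ in $L^\infty(\mathbb R)$, say to $p_j$. The risks converge to the risk of $p$. For fixed $s$, the smoothed probabilities converge pointwise to $p^s_j$.

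If $|g-g'|\le b$, then eventually $(1-s)|g-g'|\le b_d$. Passing to the limit gives $p^s_j(g)\le e^\epsilon p^s_j(g')$. Hence $p^s$ has risk at least $\operatorname{mmse}(b,\epsilon)$. Let $s\to0$ and then $\eta\to0$.

**Proof of Part 3.** By [KS24, Theorem 1], for $\epsilon\le1.04$, the output of an $(\infty,\epsilon,0)$-private channel has Fisher information at most $\frac2\pi\tanh^2(\epsilon/2)$ about the mean of a unit-variance Gaussian input. For finitely many outputs, this information at mean zero is
$$\sum_j\frac{(\mathbb E[g\,p_j(g)])^2}{\mathbb E\,p_j(g)}=\mathbb E\big[\mathbb E[g\mid\hat g]^2\big]\ge1-\text{risk}.$$
With Part 1 this gives the lower bound. For equality, report $\operatorname{sign}(g)$, flipped with probability $1/(1+e^\epsilon)$ and multiplied by $\sqrt{2/\pi}\tanh(\epsilon/2)$. ∎

## B Structure of the Non-Private Predictor

Let $\phi(x)=xx^\top$ and $\Phi A=(\langle A,\phi(x_i)\rangle)_{i\le n}$, so that $\Phi^*u=\sum_iu_i\phi(x_i)$. Define $\bar\Phi$ in the same way from $\bar\phi(x)=\phi(x)-I/d$. Put
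$$E=\bar\Phi\bar\Phi^*-I,\qquad M=\theta(K+\lambda I)=P^{-1}+\theta E,\qquad J=I-PM=-\theta PE.$$
With $a=M^{-1}Y$ and $V=\Phi^*a$, we have $f^*(x)=\frac\theta nx^\top Vx$. If $\hat f(x)=\frac\theta nx^\top\hat Vx$, Fact A.1 gives
$$\|\hat f-f^*\|_{L^2}^2/\nu^2=\|\hat V-V\|_{\mathsf t}^2/n.\tag{1}$$

Let $\mathcal G$ be the event that $\|E\|\le C\kappa$ and $\|\sum_i\phi(x_i)\|\le2n/d$. It depends only on $X$ and holds w.o.p. by Lemmas A.2 and A.3. On $\mathcal G$, we have $\|J\|\le C\theta\kappa\le1/8$ and $\|M^{-1}\|\le2$.

Define the norm $\mathsf N(u)=\|u\|_\infty+\sqrt{d/n}\,\|\Phi^*u\|$ on $\mathbb R^n$.

**Lemma B.1** (Linear statistics). *Fix $X\in\mathcal G$ and $B\in\mathbb R^{n\times N}$ with $N\le d^2$. Let $z$ have i.i.d. standard Gaussian, Rademacher or standard Laplace entries. Then:*

- **Part 1.** *$\mathsf N(Bz)\le C\|B\|\log d$ w.o.p.*
- **Part 2.** *$\mathbb E\|\Phi^*Bz\|_{\mathsf t}^2\le Cn\|B\|^2$.*

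*Proof.* **Part 1.** Write $\Phi^*Bz=\sum_jz_jA_j$. For a unit vector $v$,
$$\sum_j\|A_jv\|^2=\big\|[\phi(x_1)v,\dots,\phi(x_n)v]B\big\|_F^2\le\|B\|^2\sum_i\langle x_i,v\rangle^2\le\frac{2n}d\|B\|^2.$$
For Gaussian or Rademacher $z$, Lemma A.4 and scalar sub-Gaussian tails give $\mathsf N(Bz)\le C\|B\|\sqrt{\log d}$ w.o.p. A standard Laplace variable is $\sqrt{2W}$ times a standard Gaussian, with $W$ an independent standard exponential. Condition on the exponentials, which are w.o.p. all at most $52\log d$, and apply the Gaussian case.

**Part 2.** Take expectations, with $u=Bz$, in
$$\|\Phi^*u\|_{\mathsf t}^2=u^\top(I+E)u+\big(\tfrac1d+\tfrac12\big)(\mathbf 1^\top u)^2.\qquad∎$$

**Lemma B.2** (The coefficients). *The following hold w.o.p.*

- **Part 1.** *$\|\bar\Phi^*Y\|\le C\sqrt{n/d}$ and $\mathsf N(a)\le C$.*
- **Part 2.** *$|\operatorname{tr}V|\le C\sqrt{n\log d}/(1+\theta n/d)$.*
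- **Part 3.** *$\|a-(Y-\theta EY)\|\le C(\kappa^2\sqrt n+\sqrt{\log d})$, and $\|\bar V\|_F=(1+o(1))\sqrt n$.*

*Proof.* **Part 1.** Lemma A.3, applied to each label class, bounds $\bar\Phi^*Y$. Hoeffding's inequality gives $|\mathbf 1^\top Y|\le C\sqrt{n\log d}$, so $\mathsf N(Y)\le C$. Next, $PY=Y-t\mathbf 1$ with $|t|\le|\mathbf 1^\top Y|/n$, and $\mathsf N(\mathbf 1)\le C\sqrt{n/d}$. Hence $\mathsf N(PY)\le C$. Finally, $a-PY=JM^{-1}Y$ has $\mathsf N$-norm at most $C\kappa\log d=o(1)$ by Lemma B.1.

**Part 2.** Since $M^{-1}=(I-J)^{-1}P$, we have $\|M^{-1}\mathbf 1\|\le2\sqrt n/(1+\theta n/d)$. Apply Hoeffding's inequality, given $X$, to $\operatorname{tr}V=\langle M^{-1}\mathbf 1,Y\rangle$.

**Part 3.** Multiplying by $M$ verifies that
$$a-(Y-\theta EY)=\theta^2M^{-1}E^2Y-\tfrac\theta dM^{-1}\mathbf 1\cdot\mathbf 1^\top(I-\theta E)Y.$$
The first term has norm at most $C\kappa^2\sqrt n$. In the second, $\frac\theta d\|M^{-1}\mathbf 1\|\le2/\sqrt n$, and the scalar factor is $O(\sqrt{n\log d})$ by Hoeffding's inequality. In particular $\|a-Y\|=o(\sqrt n)$, so $\|\bar V\|_F^2=a^\top(I+E)a=(1+o(1))n$. ∎

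We next isolate the first input. Let $\mathcal D_-=(x_2,\dots,x_n,Y)$. Let $\Phi_-,M_-,U$ be the objects $\Phi,M,V$ computed from records $2,\dots,n$. By Lemma B.2 for these records, w.o.p. $M_-$ is invertible and
$$\|\bar U\|_F=(1+o(1))\sqrt n,\qquad\|\bar U\|\le C\sqrt{n/d},\qquad|\operatorname{tr}U|\le C\sqrt{n\log d}.\tag{2}$$
We then call $\mathcal D_-$ *regular*. Put $Q=\theta\Phi_-^*M_-^{-1}\Phi_-$ and $q(x)=\langle\phi(x),Q\phi(x)\rangle$.

**Lemma B.3** (Leave-one-out formula). *For regular $\mathcal D_-$, we have $0\preceq Q\preceq I$, $\operatorname{tr}Q\le n$, and $\mathbb E_xq(x)\le3\kappa^2$ for uniform $x$. If the first input is a unit vector $x$ with $q(x)<1$, then $V$ equals*
$$V(x)=U+\alpha(x)(I-Q)\phi(x),\qquad\alpha(x)=\frac{y_1-\theta x^\top Ux}{1-\theta q(x)}.\tag{3}$$

*Proof.* Since $M_-\succeq\theta\Phi_-\Phi_-^*$, we have $0\preceq Q\preceq I$, and $Q$ has rank below $n$. Fact A.1, applied to the eigenvectors of $Q$, gives
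$$\mathbb E_xq(x)=\frac{2\operatorname{tr}Q+\langle I,QI\rangle}{d(d+2)}\le3\kappa^2.$$
The last $n-1$ equations of $Ma=Y$ give $(a_2,\dots,a_n)=M_-^{-1}(Y_--\theta a_1\Phi_-\phi(x))$, where $Y_-=(y_2,\dots,y_n)$. Substitution in the first equation, where $M_{11}=1$, gives $a_1=\alpha(x)$. Applying $\Phi^*$ gives (3). ∎

For the lower bounds we may normalize the mechanism in two ways. We project its output in $L^2$ onto quadratic forms, so that it outputs a matrix $\hat V$. We also permute the records at random before running it. Neither step harms privacy or increases the error.

**Lemma B.4** (Error at one training point). *Let a normalized mechanism have error $\rho$. Let $Z$ be the traceless part of $\hat V-V$, and let $\mathcal H=\mathcal G\cap\{\|Z\|_F^2\le n\}$. Then $\Pr[\mathcal H^c]\le\rho^2+d^{-40}$, and*
$$\mathbb E[\|Z\|_F^2;\mathcal H]\le n\rho^2,\quad\mathbb E[(x_1^\top Zx_1)^2;\mathcal H]\le(1+C\kappa)\rho^2,\quad\mathbb E[\|Zx_1\|^2;\mathcal H]\le\frac{2n}{d}\rho^2.$$

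*Proof.* The first two claims follow from (1) and $\|Z\|_F\le\|\hat V-V\|_{\mathsf t}$. On $\mathcal G$,
$$\sum_i(x_i^\top Zx_i)^2=\|\bar\Phi Z\|^2\le(1+C\kappa)\|Z\|_F^2,\qquad\sum_i\|Zx_i\|^2\le\frac{2n}d\|Z\|_F^2.$$
By exchangeability, the $n$ terms of each sum have the same expectation on $\mathcal H$. ∎

## C Plateau Lower Bound

In this appendix we assume $\theta\kappa^2\sqrt d\ge1$, which holds eventually under Condition 4.2. It implies $\theta\ge d^{-1/2}\log^3d$.

### C.1 A Hidden Gaussian Coordinate

**Lemma C.1.** *The data can be generated from a pair $(\omega,t)$ with $t\in\mathbb R$, where $\omega$ determines $\mathcal D_-$ and a smooth curve $x(\cdot)$ on the sphere, and $x_1=x(t)$. There is a set $\Omega$ of probability $1-o(1)$ such that, uniformly over $\omega\in\Omega$:*

- **Part 1.** *On each fixed bounded interval, the density of $t$ given $\omega$ is $1+o(1)$ times the standard Gaussian density.*
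- **Part 2.** *For $|s|\le\log d$, $\|\dot x(s)\|\le(1+o(1))/\sqrt{2d}$.*
- **Part 3.** *For $|s|\le\log d$, the function $\psi(s)=\langle V(x(s)),\bar\phi(x(0))\rangle$ satisfies $\psi'(s)=-(1+o(1))\sqrt2\,\theta\kappa$.*

*Proof.* Irregular $\mathcal D_-$ are excluded from $\Omega$ and may be parametrized arbitrarily. Fix a regular $\mathcal D_-$ and let $B=\bar U/(\sqrt2\|\bar U\|_F)$. Then $\operatorname{tr}B=0$, $\|B\|_F^2=1/2$ and $\|B\|\le C/\sqrt d$. Write $x_1=\xi/\|\xi\|$ with $\xi\sim\mathcal N(0,I)$.

Almost surely, $\xi$ has nonzero components in both the positive and the negative eigenspaces of $B$. Then $s\mapsto\|e^{sB}\xi\|^2$ is strictly convex and tends to infinity in both directions. So there is a unique representation
$$\xi=e^{tB}z,\qquad z\in\Sigma=\{z:z^\top Bz=0,\ Bz\ne0\}.$$
Set $\omega=(\mathcal D_-,z)$, $\xi(s)=e^{sB}z$, $x(s)=\xi(s)/\|\xi(s)\|$ and $F(s)=\frac12\|\xi(s)\|^2$.

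The vector $Bz$ is normal to the hypersurface $\Sigma$. Hence the Jacobian of $(z,t)\mapsto e^{tB}z$ is $\det(e^{tB})\|Bz\|=\|Bz\|$, which does not depend on $t$. The density of $t$ given $\omega$ is therefore proportional to $e^{-F}$. Moreover,
$$F'(s)=\xi(s)^\top B\xi(s),\qquad F'(0)=0,\qquad F''(s)=2\|B\xi(s)\|^2.$$

The variable $F'(t)$ has mean $0$ and variance $1$. The variable $F''(t)$ has mean $1$ and variance $8\operatorname{tr}B^4\le C/d$. So, by Chebyshev's and Markov's inequalities, with probability $1-o(1)$,
$$2F(t)=(1+o(1))d,\quad F''(t)=1+o(1),\quad|F'(t)|\le\tfrac12\log d,\quad q(x_1)\le\kappa^2\log d.$$

For $|s-t|\le2\log d$, the matrix $e^{(s-t)B}$ commutes with $B$ and is within $o(1)$ of $I$. The first two estimates thus persist for such $s$. Since $0$ is the only zero of $F'$, it follows that $|t|\le\log d$. Consequently, for $|s|\le\log d$,
$$2F(s)=(1+o(1))d,\qquad F''(s)=1+o(1),\qquad\|\dot x(s)\|^2\le\frac{F''(s)}{4F(s)}=\frac{1+o(1)}{2d}.\tag{4}$$
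The function $\sqrt q$ is $2$-Lipschitz on the sphere, so on the same interval
$$\sqrt{q(x(s))}\le\kappa\sqrt{\log d}+\frac{4\log d}{\sqrt d}\le2\kappa\sqrt{\log d}.\tag{5}$$
Properties (4) and (5) depend only on $\omega$. Let $\Omega$ be the set where they hold.

**Proof of Parts 1 and 2.** By (4), $F(s)-F(0)=(1+o(1))s^2/2$ for $|s|\le\log d$. By convexity, $F(s)-F(0)\ge|s|$ outside this interval. Normalizing $e^{-F}$ gives Part 1. Part 2 is contained in (4).

**Proof of Part 3.** Let $u(s)=x(s)^\top Ux(s)$. Then
$$u=\frac{\operatorname{tr}U}{d}+\sqrt2\|\bar U\|_F\frac{F'}{2F}.$$
By (2) and (4), $|u|\le C\kappa\log d=o(1)$, and
$$u'=\sqrt2\|\bar U\|_F\Big(\frac{F''}{2F}-\frac{(F')^2}{2F^2}\Big)=(1+o(1))\sqrt2\kappa.$$
Along the curve, $|q'|\le4\sqrt q\,\|\dot x\|\le C\kappa\sqrt{(\log d)/d}$. Hence
$$\alpha=y_1+o(1),\qquad\alpha'=\frac{-\theta u'+\theta\alpha q'}{1-\theta q}=-(1+o(1))\sqrt2\theta\kappa.$$

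By (3), $\psi$ equals a constant plus $\alpha\Lambda$, where
$$\Lambda(s)=\langle x(s),x(0)\rangle^2-\tfrac1d-\langle\phi(x(s)),Q\bar\phi(x(0))\rangle.$$
We have $\|Q\bar\phi(x(0))\|_F\le\sqrt{q(x(0))}+d^{-1/2}\le3\kappa\sqrt{\log d}$. Also, $|\langle\dot x(s),x(0)\rangle|=|\langle\dot x(s),x(0)-x(s)\rangle|\le|s|/d$. Therefore
$$\Lambda=1+o(1),\qquad|\Lambda'|\le C\kappa\sqrt{(\log d)/d}=o(\theta\kappa),$$
where the last step uses the lower bound on $\theta$. Part 3 follows from $\psi'=\alpha'\Lambda+\alpha\Lambda'$. ∎

### C.2 From a Mechanism to a Scalar Channel

**Lemma C.2.** *Fix $L\ge1$. If an $(\epsilon,\delta)$-DP mechanism has error $\rho$, then there is a $(b_d,\epsilon,\delta)$-private channel from $[-L,L]$ to itself, with $b_d=(1-o(1))\sqrt{2d}\,\beta$, such that*
$$\mathbb E[(\hat g-g)^2;|g|\le L]\le(1+o(1))\frac{\rho^2}{2\theta^2\kappa^2}+5L^2d^{-40}.$$

*Proof.* Normalize the mechanism. On input $g$, the channel does the following.

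1. Draw $\omega$ from its law conditioned on $\Omega$, independently of $g$.
2. Run the mechanism on $\mathcal D_-$ with first input $x(g)$.
3. Output the $\hat g\in[-L,L]$ that minimizes $|\psi(\hat g)-\langle\hat V,\bar\phi(x(0))\rangle|$.

By Part 2 of Lemma C.1, inputs at distance at most $b_d$ give neighboring datasets for every $\omega\in\Omega$. So the channel is private.

Now apply step 3 in the original experiment, on the event $\mathcal F=\{\omega\in\Omega,\ |t|\le L\}$, and call the result $\hat t$. We have
$$\langle\hat V,\bar\phi(x(0))\rangle-\psi(t)=x(0)^\top Zx(0).$$
Projection onto the interval $\psi([-L,L])$ cannot increase the distance to $\psi(t)$. Therefore
$$(1-o(1))\sqrt2\theta\kappa\,|\hat t-t|\le|x(0)^\top Zx(0)|\le|x_1^\top Zx_1|+\frac{2L}{\sqrt d}\|Zx_1\|+\frac{L^2}d\|Z\|_F,$$
where the first step uses Part 3 of Lemma C.1 and the second uses $\|x(0)-x_1\|\le L/\sqrt d$.

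By Lemma B.4, the right side has $L^2$ norm at most $(1+CL^2\kappa)\rho$ on $\mathcal H$. Off $\mathcal H$, we use $|\hat t-t|\le2L$. This gives
$$\mathbb E[(\hat t-t)^2;\mathcal F]\le(1+o(1))\frac{\rho^2}{2\theta^2\kappa^2}+4L^2(\rho^2+d^{-40}).$$
The term $4L^2\rho^2$ is absorbed because $\kappa\to0$. By Part 1 of Lemma C.1, the left side is at least $(1-o(1))\mathbb E[(\hat g-g)^2;|g|\le L]$. ∎

### C.3 Proof of Lemma 4.4

**Proof of Part 1.** Apply Lemma C.2 with $L=1$. Let $k=\lceil1/\epsilon\rceil$ and $r=\min\{1,kb_d\}$. Then $r\ge\mu$, $k\epsilon\le2$ and $k\delta\le1/50$.

For $g\in[-1,0]$, let $p$ be the probability that $\hat g\ge g+r/2$ on input $g$. Let $p'$ be the probability that $\hat g<g+r/2$ on input $g+r$. Group privacy gives $1-p'\le e^2(p+1/50)$, so $p+p'\ge1/10$. The mean squared errors at $g$ and $g+r$ thus sum to at least $r^2/40$.

Integrating over $g\in[-1,0]$ gives $\mathbb E[(\hat g-g)^2;|g|\le1]\ge c\mu^2$. Since $\mu\ge d^{-10}$, the term $5d^{-40}$ is negligible, and $\rho\ge c\theta\kappa\mu$.

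**Proof of Part 2.** Combine Lemma C.2 with Part 2 of Lemma A.5, and then let $L\to\infty$. ∎

## D Tracing Lower Bound

*Proof of Lemma 4.5.* Let $k=\lfloor\ell/(4\epsilon)\rfloor\ge1$ and $h=\min\{1/2,k\beta\}$. Suppose that a normalized DP mechanism has error
$$\rho\le c_0\min\{1,h/(\kappa\sqrt\ell)\}\tag{6}$$
for a small universal constant $c_0$. We derive a contradiction. This proves the lemma, because $h\ge\min\{1/2,\beta\ell/(8\epsilon)\}$ and $\kappa\sqrt\ell\le1$.

Let $(x,v)$ be a uniform orthonormal pair, independent of $\mathcal D_-$, and set
$$x'=x\cos h+v\sin h,\qquad v'=-x\sin h+v\cos h.$$
Then $(x',v')$ is also a uniform orthonormal pair. Let $\hat V$ and $\hat V'$ be the outputs when the first input is $x$ and $x'$, respectively. The two datasets are at most $k$ neighbor steps apart. Let $\Pi$ be the projection onto $\{x,v\}^\perp$.

**Step 1: the change in the predictor.** Put $\Delta=\phi(x')-\phi(x)$. Then $\Delta=(pr^\top+rp^\top)\sin h$, where $(p,r)$ is the pair $(x,v)$ rotated by $h/2$. For any fixed symmetric $A$, it follows that
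$$\mathbb E\langle A,\Delta\rangle^2\le\frac{4h^2\|A\|_F^2}{d(d-1)}.$$
For regular $\mathcal D_-$, apply this to $\bar U$ and to the eigenvectors of $Q$. We obtain $\mathbb E\langle U,\Delta\rangle^2+\mathbb E\|Q\Delta\|_F^2\le Ch^2\kappa^2$. Also, $\mathbb E(x^\top Ux)^2\le C\kappa^2\log d$ and $\mathbb Eq(x)\le3\kappa^2$.

By Markov's inequality, with probability $1-o(1)$, both $\langle U,\Delta\rangle$ and $\|Q\Delta\|_F$ are $o(h)$, and $x^\top Ux$ and $q(x)$ are $o(1)$. Since $|q(x')-q(x)|\le2\|Q\Delta\|_F$, we get $\alpha(x)=y_1+o(1)$ and $\alpha(x')-\alpha(x)=o(h)$. By (3),
$$\|V(x')-V(x)-y_1\Delta\|_F=o(h).\tag{7}$$
Note that $v^\top\Delta x=\sin h\cos h\ge0.8h$ and $\Pi\Delta=0$.

**Step 2: the output on $x'$ reveals $v$.** Let $Z'$ be the traceless part of $\hat V'-V(x')$. Given that dataset and its output, $v'$ is uniform on the unit sphere of $(x')^\perp$. The compression of $Z'$ to this space has trace $-x'^\top Z'x'$. For small $c_0$, Lemma B.4, Fact A.1 and Markov's inequality show that, with probability at least $0.9$,
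$$|v'^\top Z'x'|\le C\rho\kappa,\quad|x'^\top Z'x'|+|v'^\top Z'v'|\le C\rho,\quad\|Z'x'\|+\|Z'v'\|\le C\rho\kappa\sqrt d.$$
We also have the identity
$$v^\top Z'x=\cos(2h)\,v'^\top Z'x'+\sin h\cos h\,(x'^\top Z'x'-v'^\top Z'v').$$
By (6), on this event $|v^\top Z'x|\le h/10$ and $\|Z'x\|\le Cc_0h\sqrt{d/\ell}$.

Define the set of matrices
$$\mathcal E=\Big\{A:\ |v^\top(A-V(x))x|\ge h/2,\quad\|\Pi(A-V(x))x\|\le C_1c_0h\sqrt{d/\ell}\Big\},$$
where $C_1$ is a large constant independent of $c_0$. Adding a multiple of $I$ to $A$ affects neither condition. So the preceding bounds and (7) give $\Pr[\hat V'\in\mathcal E]\ge0.8$.

**Step 3: the output on $x$ does not.** Let $u=(I-xx^\top)(\hat V-V(x))x$. Given $(\mathcal D_-,x,\hat V)$, the vector $u$ is fixed and $v$ is uniform on the unit sphere of $x^\perp$. If $\hat V\in\mathcal E$ and $c_0\le1/(6C_1)$, then $u\ne0$ and, for large $d$,
$$\frac{|\langle v,u\rangle|}{\|u\|}\ge\frac1{1+2C_1c_0\sqrt{d/\ell}}\ge2\sqrt{\ell/d}.$$
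Fact A.1 gives $\Pr[\hat V\in\mathcal E]\le2\delta$.

Apply group privacy given $(\mathcal D_-,x,v)$, and then average:
$$0.8\le e^{k\epsilon}(2+k)\delta\le2\delta^{3/4}+\frac\ell4\delta^{1/4}\cdot\frac{\sqrt\delta}{\epsilon}<0.11.$$
The last step uses $\delta\le\epsilon^2/100$ and $\frac\ell4e^{-\ell/4}\le1/e$. This is a contradiction. ∎

## E DP and Utility Guarantees for Algorithm 1

*Proof of Lemma 4.6.*

**Privacy.** Regard all $V_t$ and $r^t$ as released. The vectors $a^t$ and the two tests depend only on $Y$ and earlier releases.

On the unit ball, $\|\phi(x)-\phi(x')\|_F\le2\|x-x'\|$. So once the first test is passed, $\Phi^*a^t$ has $\ell_2$-sensitivity at most $2C_0\beta$. Once the second test is passed, moving one input changes one coordinate of $\Phi V_t$, by at most $2\beta R$. Composition applies with $2\sum_t\epsilon_t\le\epsilon$ and $\sum_t\delta_t\le\delta$.

**The iteration without tests.** Fix $X\in\mathcal G$ and omit both tests. The error $u^t=a^t-a$ satisfies $u^0=-JM^{-1}Y$ and $u^{t+1}=Ju^t-\theta P(\sigma_t\Phi G_t+\sigma'_t\zeta^t)$. Hence
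$$u^t=-J^{t+1}M^{-1}Y-\sum_{s<t}J^{t-1-s}\big(\sigma_s\theta P\Phi G_s+\theta\sigma'_sP\zeta^s\big).\tag{8}$$
Since $\theta K\preceq M$, we have $\|\theta P\Phi\|^2\le\|PMP\|=\|(I-J)P\|\le2$.

The noise scales satisfy $\sigma_s\le CC_04^{T-s}\tau$. If $T\ge1$, then $\mu=\beta\sqrt d/\epsilon$, so $\sigma'_s=8C_02^{T-s}\kappa\mu$.

The final error is $V_T-V=\Phi^*u^T+\sigma_TG_T$. By (8), Part 2 of Lemma B.1 and the triangle inequality,
$$\Big(\frac{\mathbb E\|V_T-V\|_{\mathsf t}^2}n\Big)^{1/2}\le C\theta\kappa8^{-T}+C\sum_{s<T}8^{s-T}(\sigma_s+\theta\sigma'_s)+\frac{\sigma_T}\kappa\le CC_0\Big(\theta\kappa\mu+\frac\tau\kappa\Big).$$

**The tests pass w.o.p.** If $T=0$, the only test passes because $\|PY\|_\infty\le2$. Otherwise $T=O(\log d)$, $8^T\mu\le8$ and $\tau=\mu\sqrt{\ell/d}$. So $\sigma_s\le CC_0\sqrt{\ell/d}$ and $\sigma'_s\le CC_0\kappa$ for every $s$.

Apply Part 1 of Lemma B.1 to each term of (8). W.o.p., for all $t$,
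$$\mathsf N(u^t)\le CC_0(\kappa+\sqrt{\ell/d})\log d=o(1),\qquad\|\sigma_tG_t\|\le CC_0\sqrt\ell=o(\sqrt{n/d}).$$
By Lemma B.2, $\mathsf N(a)\le C$ with $C$ independent of $C_0$. So all tests pass if $C_0$ is large enough.

The exceptional events add at most $d^{-40}\le(\tau/\kappa)^2$ to the squared error. The lemma follows from (1). ∎

## F DP and Utility Guarantees for Algorithm 2

*Proof of Lemma 4.7.* The channel is fixed, so $\sigma=o(\kappa^2)$, and $\|\hat a\|_\infty\le2$ for large $d$.

**Privacy.** Steps 2 and 4 are each $(\epsilon_0,\delta/2)$-DP. It suffices to show that step 3 is $(\epsilon',0)$-DP for every fixed $V_0$ with $\|V_0\|\le R$. Moving one input affects one use of the channel, so this is immediate if $b=\infty$.

Let $b<\infty$. The first factor of $\Gamma_i$ is $(C_0/\gamma)$-Lipschitz. Where it is nonzero, $\|V_0x\|\le(1+2\gamma)\sqrt{n/d}$, so the second factor has gradient norm at most $(1+2\gamma)\sqrt{2d}$. Thus $\Gamma_i$ is Lipschitz on the ball with constant
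$$(1+2\gamma)\sqrt{2d}+C_0\gamma^{-1}\log d.$$
This constant times $\beta$ tends to $(1+2\gamma)b$. It is therefore eventually below the privacy radius $(1+3\gamma)b$ of the channel.

**Utility.** The test in step 2 passes w.o.p. by Lemma B.2 and Fact A.1, so we analyze the algorithm without it. Let $g=EY/(\sqrt2\kappa)$. Then
$$\sqrt2\kappa\,g_1=-\frac{y_1}d+\sum_{j\ge2}y_j\Big(\langle x_1,x_j\rangle^2-\frac1d\Big).$$
Given $x_1$, the summands are i.i.d. and centered, with variance $(2+o(1))/d^2$ and fourth moment $O(d^{-4})$. So $g_1$ converges in law to $\mathcal N(0,1)$, and $\mathbb Eg_1^4=O(1)$.

We claim that $\Gamma_1(x_1)-g_1\to0$ in probability. The argument of the second clip is $g_1+\sigma x_1^\top G_0x_1/(\sqrt2\kappa)$, and the added term tends to $0$ in probability.

For the first clip, let $U_0=\sum_{j\ge2}y_j\bar\phi(x_j)$, which is independent of $x_1$. W.o.p. $\|U_0\|_F^2=(1+o(1))n$ and $\|U_0\|\le C\sqrt{n/d}$. By Fact A.1, $\frac dn\|U_0x_1\|^2$ then has conditional mean $1+o(1)$ and variance $O(1/d)$. Also, w.o.p.,
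$$\|V_0-U_0\|\le1+C\sigma\sqrt d=o(\sqrt{n/d}).$$
So the first factor equals $1$ with probability $1-o(1)$, which proves the claim.

The output probabilities of the channel are almost everywhere continuous, its outputs are bounded, and $g_1^2$ is uniformly integrable. Hence $\mathbb E(\hat g_1-g_1)^2$ converges to the risk of the channel. By exchangeability, so does $\mathbb E\|\hat g-g\|^2/n$.

Finally,
$$\hat V-V=\sqrt2\theta\kappa\,\bar\Phi^*(g-\hat g)+\bar\Phi^*(Y-\theta EY-a)-\frac{\operatorname{tr}V}dI+2\sigma G_1.$$
On $\mathcal G$, $\|\bar\Phi^*u\|_{\mathsf t}^2\le(1+C\kappa)\|u\|^2$ for all $u$. By Lemma B.2 and $n\ge d^{3/2}$, the second and third terms w.o.p. have norm $o(\kappa\sqrt n)$. The fourth has root-mean-square norm at most $2\sigma d=o(\kappa\sqrt n)$. The exceptional events add at most $d^{-40}=o(\kappa^2)$ to the squared error. By (1),
$$\operatorname{err}^2\le2\theta^2\kappa^2(\text{risk}+o(1)).\qquad∎$$

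## G From the Continuous to the Discrete NTK

The discrete kernel of [GLS+24] is $\langle x,z\rangle\,x^\top Sz$, where $S=\frac1m\sum_{r=1}^mw_rw_r^\top$ and the weights $w_r\sim\mathcal N(0,I)$ are drawn once and fixed. That paper assumes $m=\Omega(nd\beta^{-2})$, with an additional logarithmic factor.

**Lemma G.1.** *If $m\ge cnd\beta^{-2}$, then with probability at least $1-2e^{-d}$ over the weights, Theorem 4.8 also holds for the discrete kernel.*

*Proof.* With the stated probability, $\|S-I\|\le C\sqrt{d/m}\le1/2$ by Lemma A.3. Let $\mathcal SA=(SA+AS)/2$, so that $\|\mathcal S-I\|\le\|S-I\|$. The discrete kernel is $\langle\phi(x),\mathcal S\phi(z)\rangle$, and its predictor has matrix
$$V_S=\mathcal S\Phi^*(\theta\Phi\mathcal S\Phi^*+(1-\theta)I)^{-1}Y.$$

For $\lambda>0$, this matrix solves $(\theta\Phi^*\Phi+(1-\theta)\mathcal S^{-1})V_S=\Phi^*Y$. Subtracting the same equation for $S=I$ gives
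$$(\theta\Phi^*\Phi+(1-\theta)\mathcal S^{-1})(V_S-V)=(1-\theta)(I-\mathcal S^{-1})V.$$
Hence $\|V_S-V\|_F\le3\|S-I\|\,\|V\|_F$. By continuity, this also holds at $\lambda=0$.

W.o.p. $\|V\|_F^2\le2n$ by Lemma B.2, and always $\|\cdot\|_{\mathsf t}\le\sqrt d\,\|\cdot\|_F$. So replacing $V$ by $V_S$ changes the error of any mechanism by at most
$$C\frac d{\sqrt m}+d^{-20}\le\frac{C\beta}{\kappa\sqrt d}+d^{-20}.$$
This is $o(\min\{1,\tau/\kappa\})$ under Condition 4.1 and $o(\kappa)$ under Condition 4.2. ∎
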